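# On-line Prediction of Word Co-occurrences in Polynomial Time with Nearly Linear Regret against Class-based Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the on-line learning of a lexical relation from positive examples alone. In each of $T$ trials the learner receives one of $n$ words, announces a distribution over $m$ possible companion words, and suffers logarithmic loss on the companion that occurs. It is compared with the best class-based model in hindsight, in which the $n$ words fall into $k$ types. Finding that model is NP-hard. We give a deterministic algorithm, running in time polynomial in $n$, $m$ and $T$, whose regret is $O(k(n+m)\log^5(nmT))$ on every sequence and for all $k$ at once. For $k\le n=O(m)$ and $T\ge km$, this is optimal up to the logarithmic factor, even among algorithms with unlimited running time. No probabilistic assumption is made on the data, and the types need not be balanced or separated. The same algorithm has regret $(n+m)\,\mathrm{polylog}(nmT)$ against soft clusterings with a fixed number of classes, and against word embedding models of fixed dimension whose inner products are at most $\ln(nmT)$ in absolute value.

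## 1 Introduction

A language processing system needs to know which words go together, and a corpus exhibits only a small fraction of the possible pairs. The usual remedy is to suppose that words fall into a few types and that words of one type behave alike. With vocabularies $X$ and $Y$ of sizes $n$ and $m$, and $k$ types in $X$, this reduces the number of unknowns from $nm$ to about $n+km$.

Goldman, Rivest and Schapire [GRS93] and Goldman and Warmuth [GW93] studied this supposition for binary relations in the mistake bound model. Abe, Li and Nakamura [ALN95] allowed types in both $X$ and $Y$ and applied their algorithms to compound nouns. These algorithms are efficient and never solve a clustering problem, and their mistake bounds need no probabilistic assumption. However, they require negative examples, which a corpus does not contain. In [ALN95] these are manufactured by thresholding the association ratio.

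Statistical clustering [BDM+92, PTL93, LA98] uses the corpus as it is, by fitting a class-based distribution to the observed pairs. Its drawback, pointed out in the closing section of [ALN95], is computational. When $k$ is part of the input, maximizing the likelihood is NP-hard even with types on one side only [CLM19].

In this paper we show that one algorithm can have the advantages of both approaches. It sees only the pairs that occur, runs in polynomial time, and assigns to *every* corpus nearly the likelihood of the best clustering of that corpus. On any sequence of $T$ pairs, its logarithmic loss exceeds that of every model with $k$ types by at most
$$O\big(k(n+m)\log^5(nmT)\big)$$
(Theorem 4.1). For $k\le n$ and $T\ge km$, any learner can be forced to an excess of $\Omega(km)$. Thus for bigram models, where $n=m$, insisting on polynomial time costs only logarithmic factors. When whole pairs are predicted and there are also $l$ types in $Y$, the factor $k$ becomes $\min(k,l)$.

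Theorem 4.2 treats models whose log-probabilities are not too small and have low rank, and whose rows form a few groups of comparable distributions. It yields bounds for soft clustering and for word embeddings with bounded inner products. These bounds also hold on every sequence, and the running time does not depend on the number of classes or dimensions.

To our knowledge, no polynomial-time algorithm was known, even for $k=2$, whose worst case regret is both nearly linear in $n+m$ and polylogarithmic in $T$. The closest results are the following.

- A Bayesian mixture has regret $O(n\log k+km\log T)$, but it sums over $k^n$ clusterings. Treating the rows separately is efficient and gives $O(nm\log T)$.
- The multitask algorithm of [KAW12] avoids the sum over clusterings but enumerates its experts. Here the experts would be a net of distributions on $Y$, of size exponential in $m$.
- On-line matrix prediction [HKS12, HPT20] gives regret of order $\sqrt T$ for Lipschitz or zero-one losses, and mistake bounds for noiseless labeled entries.
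- For independent samples from a low-rank distribution, [HKKV18, JO20] give efficient estimators in $L_1$ distance. The near-optimal Kullback–Leibler risk in [FOO16] is proved for the global optimum of a non-convex objective.

Our method is defensive forecasting [VTS05], in which forecasts are chosen so that no gambler in a fixed family can become rich by betting against them. We compute such forecasts by an inner regret minimization, as in [FP26]. Passing suitable tests is known to imply small loss [GHK+23], and variance-sensitive tests give fast rates for finite classes [Oko26]. The obstacle is that our class is exponentially large.

The new step replaces the exponentially many models by polynomially many tests, each *anchored at the learner's own past forecasts*. If the forecasts for the words of some type approach the distribution of that type, then an earlier forecast is already close to it. Measured from this anchor, the variance of a bet on the unknown model has a bound that does not depend on the clustering. One semidefinite program can then bet on all clusterings together. The right anchors are identified only in the proof. The program uses the log-determinant potential of [Chr14, ACLR15], and Theorem 4.2 also uses on-line ridge leverage scores [CMP16].

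## 2 On-line Learning Model for Co-occurrence Data

We call the members of $X$ *rows* and those of $Y$ *columns*. At trial $t=1,\dots,T$ the learner receives a row $x_t$, announces a distribution $\hat p_t$ on $Y$, and then sees a column $y_t$. The sequence is arbitrary and may depend on the announcements. We assume that $n,m,T\ge2$ and that $T$ is known. (Restarting with doubled horizons removes the last assumption at the cost of one more logarithm.)

A *model* $P$ assigns a distribution $P_x$ on $Y$ to each row $x$. It has *$k$ types* if at most $k$ of the $P_x$ are distinct. The *regret* against $P$ is
$$\mathrm{Reg}(P)=\sum_{t=1}^T\ln\frac{P_{x_t}(y_t)}{\hat p_t(y_t)} .$$

Let $L=10\lceil\ln(nmT)\rceil$. A distribution is *smooth* if all its probabilities are at least $e^{3-L}$, for which a lower bound of $(nmT)^{-8}$ suffices. A model is smooth if every $P_x$ is. All constants in $O(\cdot)$ are absolute. For distributions $p,q$ on $Y$ we write
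$$\|f\|_p^2=\sum_yp(y)f(y)^2,\qquad h(p,q)=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2,\qquad \mathrm{exc}_K(p,q)=\sum_y\big(p(y)-Kq(y)\big)_+ .$$
The squared Hellinger distance $h$ is convex in each argument, is at most 2, and is at most $\mathrm{KL}(p\|q)$. We use three further facts.

First, if $p$ and $q$ are smooth, then
$$\|\ln p-\ln q\|_p^2\le L^2h(p,q).\tag{1}$$
Indeed, with $z=\frac12\ln(p(y)/q(y))$ we have $|1-e^{-z}|\ge|z|/(1+|z|)\ge2|z|/L$.

Second, if $q\le\kappa q'$ pointwise and $K\ge4\kappa$, then
$$\mathrm{exc}_K(p,\mu)\le2h(p,q)+4\kappa\,h(\mu,q').\tag{2}$$
This follows from $p\le2q+2(\sqrt p-\sqrt q)^2$ and $q'\le2\mu+2(\sqrt{q'}-\sqrt\mu)^2$.

Third, for any $f:Y\to[0,1]$,
$$\sum_yp(y)f(y)\le K\sum_y\mu(y)f(y)+\mathrm{exc}_K(p,\mu).\tag{3}$$

## 3 The Anchored Defensive Prediction Algorithm

Besides the announcement $\hat p_t$, our algorithm records an *internal forecast* $p_t$ at each trial. Both have all probabilities at least $1/(mT)$. We put $Z_t=e_{y_t}-p_t$, where $e_y$ is the unit vector of $y$.

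The parameters $K,\rho,W,\lambda$ below range over the integer powers of two in
$$K\in[4,8T],\qquad\rho\in[1/T,4],\qquad W\in[1/4,6T^2],\qquad\lambda\in[1/(2T),1].$$
There are at most $L$ values of $\rho$.

### 3.1 Segments and References

For $1\le j\le\log_2T$, the *segment* $b=(x,j)$ consists of the trials carrying occurrences $2^j,\dots,2^{j+1}-1$ of the row $x$. Its nominal length is $D_b=2^j$. Every trial lies in a segment, except for the first occurrence of each row.

The *profile* $\pi_b$ is the mean of the internal forecasts at occurrences $2^{j-1},\dots,2^j-1$ of $x$. It is known when $b$ starts. At that time we also fix a rational vector $\phi_b$ within $1/T$ of $\ln\pi_b$ in every coordinate.

When it starts, a segment $b$ receives a list of vectors in $\mathbb R^Y$ called its *references*. These are guesses at the log-probabilities of its row. The list contains $\phi_a$ for every segment $a$ that started no later than $b$, and these suffice for Theorem 4.1. For Theorem 4.2 the list also contains the vectors supplied by the following subroutine, one copy of which runs for each $(a,K,\rho,W)$.

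**Algorithm** *REF*$(a,K,\rho,W)$
(references by ridge regression, begun when segment $a$ starts)

1. Let $\mu=\pi_a$ and $\varepsilon^2=8KL^2\rho$. Work in $\mathbb R^Y$ with the inner product $\langle\cdot,\cdot\rangle_\mu$ of the norm $\|\cdot\|_\mu$. Initialize the operator $A:=\varepsilon^2I$.
2. **For each** segment $b$ from $a$ onward, when it starts, call $b$ *admissible* if $\mathrm{exc}_K(\mu,\pi_b)\le2K\rho$. If it is admissible, do the following in order.
   - **If** $\langle\phi_b,A^{-1}\phi_b\rangle_\mu>1$ **then** *mark* $b$ and set $A:=A+\omega_b\,\phi_b\langle\phi_b,\cdot\rangle_\mu$, where $\omega_b=\min(1,D_b/W)$.
   - **If** now $\langle\phi_b,A^{-1}\phi_b\rangle_\mu\le1$ **then** *serve* $b$ with the reference $\psi_b=\phi_b-\varepsilon^2A^{-1}\phi_b$.

### 3.2 Tests

A *test* has a capital, initially 1, which changes only at the trials specified for it. There are two kinds.

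*Scalar tests.* There is one for each segment $b$, each possible source of a reference $\psi$ for $b$, and each $\lambda$. If that reference is supplied and $\lambda(\|\psi\|_\infty+L)\le\frac12$, then at each trial $t$ of $b$ the capital is multiplied by
$$\exp\big(\lambda\langle Z_t,f_t\rangle-\lambda^2\|f_t\|_{p_t}^2\big),\qquad f_t=\psi-\ln p_t .$$

*Matrix tests.* There is one for each segment $a$, called its *anchor*, and each $K$ and $\rho$. Let $\mu=\pi_a$. We use symmetric matrices indexed by all possible segments and all columns, of order $N=n\lfloor\log_2T\rfloor+m$. Define
$$\mathcal M=\Big\{M\succeq0:\ M_{bb}\le\tfrac1{100}\ \ \forall b,\quad M_{yy}\le1\ \ \forall y,\quad\sum_y\mu(y)M_{yy}\le\rho\Big\},$$
$$\Phi(C)=\max_{M\in\mathcal M}\ \big(\langle C,M\rangle+\ln\det M\big).$$
The capital is $\exp(\Phi(C)-\Phi(0))$, where $C=0$ initially. At each trial $t$ of a segment $b$ that started no earlier than $a$, we add to $C$ the matrix
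$$\Delta_t=e_bZ_t^\top+Z_te_b^\top-11\sigma_t\,e_be_b^\top,\qquad\sigma_t=\min\{1,\ K\rho+\mathrm{exc}_K(p_t,\mu)\}.$$

The total number $J$ of tests is polynomial in $n$ and $L$, so $\ln J=O(L)$.

### 3.3 The Prediction Rule

Let $S$ be the current total capital of the tests. Let $S(p,y)$ be what this total would become if the current trial had internal forecast $p$ and outcome $y$. Put $\tau=6T^2L$.

**Algorithm** *ADP*
(anchored defensive prediction)

Initialize $U:=1$. **For** $t=1,\dots,T$ **do**

1. Get $x_t$. If a segment starts, compute its profile and references.
2. Let $w^1$ be uniform on $Y$. For $i=1,\dots,\tau$ set
$$p^i=\Big(1-\frac1T\Big)w^i+\frac1{mT},\qquad w^{i+1}(y)\propto w^i(y)\exp\Big(\frac{S(p^i,y)}{3T\,S}\Big).$$
3. Announce $\hat p_t=\frac1\tau\sum_ip^i$ and get $y_t$.
4. Let $p_t$ be a $p^i$ that minimizes $S(p^i,y_t)+U\,p^i(y_t)/\hat p_t(y_t)$.
5. Update the tests with $(p_t,y_t)$ and set $U:=U\,p_t(y_t)/\hat p_t(y_t)$.

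The internal forecast is selected after the outcome is seen. The quantity $U$ accounts for any advantage gained in this way.

## 4 Theoretical Performance Analysis

### 4.1 Models with Few Types

**Theorem 4.1** *Algorithm ADP is deterministic and can be implemented in time polynomial in $n$, $m$ and $T$. On every sequence of $T$ trials, for every $k$ and every model $P$ with $k$ types,*
$$\mathrm{Reg}(P)=O\big(k(n+m)L^5\big).$$

(Proof) We use three lemmas. The first two show that no test becomes rich, and the third converts this into a regret bound.

**Lemma 4.1** *Fix any history, any current row and any smooth internal forecast $p$. The factor by which the capital of a test changes is at most 3 for every outcome $y$, and its mean under $y\sim p$ is at most 1.*

(Proof) For a scalar test we have $|\lambda\langle Z,f\rangle|\le1$, $\mathbb E\langle Z,f\rangle=0$ and $\mathbb E\langle Z,f\rangle^2\le\|f\|_p^2$. The claim follows from $e^z\le1+z+z^2$ for $|z|\le1$.

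For a matrix test, let $M\succ0$ attain $\Phi(C)$, and put
$$\alpha=M_{bb},\qquad\beta=e_b^\top MZ,\qquad\zeta=Z^\top MZ .$$
Then $\alpha\le\frac1{100}$, $\zeta\le\|Z\|_1^2\le4$ and $\beta^2\le\alpha\zeta$. Also $\mathbb E\beta=0$, and by (3), $\mathbb E\zeta\le\sum_yp(y)M_{yy}\le\sigma$. The largest eigenvalue of $\tilde\Delta=M^{1/2}\Delta M^{1/2}$ is at most $2\sqrt{\alpha\zeta}\le0.4$, so $I-\tilde\Delta\succ0$.

Take any positive definite $M'\in\mathcal M$, and let $B=M^{-1/2}M'M^{-1/2}$. The optimality of $M$ gives $\langle C+M^{-1},M'-M\rangle\le0$. Hence
$$\langle C+\Delta,M'\rangle+\ln\det M'\le\Phi(C)+N-\mathrm{tr}\big((I-\tilde\Delta)B\big)+\ln\det B\le\Phi(C)-\ln\det(I-\tilde\Delta).$$
The last step applies $\ln\det\le\mathrm{tr}-N$ to $B^{1/2}(I-\tilde\Delta)B^{1/2}$. So the factor is at most $1/\det(I-\tilde\Delta)$.

Since $\Delta$ is built from the two vectors $e_b$ and $Z$, this determinant reduces to one of order two:
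$$\det(I-\tilde\Delta)=(1-\beta)^2+11\sigma\alpha-\alpha\zeta\ \ge\ 1+d-s,$$
where $d=11\sigma\alpha$ and $s=2\beta+\alpha\zeta$. We have $|s|\le2.2\sqrt{\alpha\zeta}\le0.44$, so the factor is below 2. Moreover $0\le\mathbb Es\le\sigma\alpha$ and $\mathbb Es^2\le5\sigma\alpha$. The inequality $1/(1-z)\le1+z+2z^2$ holds for $z\le\frac12$. Applying it to $z=s/(1+d)$ gives
$$\mathbb E\frac1{1+d-s}\le\frac{1+\mathbb Es+2\mathbb Es^2}{1+d}\le1.\qquad\square$$

**Lemma 4.2** *After the last trial, $\ln U$ and the logarithm of every capital are at most $O(L)$. This remains true for a polynomial-time implementation with finite precision.*

(Proof) By Lemma 4.1, the gains $g_i(y)=S(p^i,y)/S$ lie in $[0,3]$ and satisfy
$$\sum_yw^i(y)g_i(y)\le(1-1/T)^{-1}\le1+2/T .$$
Exponential weighting with rate $\eta$, over $\tau$ rounds with gains in $[0,3]$, has regret at most $(\ln m)/\eta+9\eta\tau/8$ [CL06, Theorem 2.2]. For $\eta=1/(3T)$ this is at most $\tau/T$. Thus for every $y$ the mean of $S(p^i,y)$ over $i$ is at most $(1+3/T)S$.

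The mean of $p^i(y)/\hat p_t(y)$ over $i$ is exactly 1. Step 4 therefore multiplies $S+U$ by at most $1+3/T$, and at the end $S+U\le e^3(J+1)$.

For the implementation, evaluate capitals to relative error $1/(10T)$. In forming $p^i$, replace $w^i$ by a distribution within $\ell_1$ distance $O(1/T)$ whose entries are multiples of $1/(mT)$. These changes only turn $1+3/T$ into $1+O(1/T)$. The capitals are defined exactly in terms of the rational forecasts, so evaluation errors do not accumulate. REF and all threshold comparisons use exact rational arithmetic.

It remains to evaluate $\Phi$. The entries of $C$ are $O(T)$. The optimality condition with $M'=I/(100T)\in\mathcal M$ bounds $\mathrm{tr}\,M^{-1}$ by a polynomial at the maximizer. We may thus restrict to $M\succeq\delta I$ for a sufficiently small inverse polynomial $\delta$. On this convex body the objective is concave with a polynomial Lipschitz constant, and the body contains a ball of inverse polynomial radius around $I/(200T)$. The ellipsoid method [GLS88] finds the maximum to the required accuracy in polynomial time. □

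We need some notation for the third lemma. Fix a smooth model $P$. Write $\ell_x=\ln P_x$, and write $\ell_b=\ell_x$ for a segment $b$ of row $x$. From now on only segments that actually start are considered. Put
$$h_t=h(p_t,P_{x_t})+\tfrac1T,\qquad h_b=h(\pi_b,P_x)+\tfrac1T,\qquad H=\sum_th_t\in[1,3T].$$
By convexity, $h_b$ is at most the mean of $h_t$ over the $D_b/2$ trials that define $\pi_b$. These sets of trials are disjoint. Together with (1), this gives
$$\sum_bD_bh_b\le2H,\qquad\qquad\|\phi_b-\ell_b\|_{\pi_b}^2\le2L^2h_b .\tag{4}$$

Fix $K$ and a real number $Q\ge1$. A *cell* is a set $\mathcal B$ of segments, together with a value $\rho$, an anchor $a$ that starts no later than any member, and a reference $\psi_b$ for each $b\in\mathcal B$. With $\mu=\pi_a$, it must satisfy two conditions.

- (i) $\mathrm{exc}_K(p_t,\mu)\le K(h_t+\rho)$ for every trial $t$ in a segment of $\mathcal B$.
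- (ii) There are Euclidean vectors with $|u_b|\le1$, $|v_y|\le1$ and $\sum_y\mu(y)|v_y|^2\le\rho$ such that $\ell_b(y)-\psi_b(y)=QL\langle u_b,v_y\rangle$ for all $b\in\mathcal B$ and $y\in Y$.

The *weight* of the cell is $V=\sum(h_t+\rho)$, summed over its trials.

**Lemma 4.3** *Suppose the segments can be partitioned into at most $F$ cells of total weight at most $\Gamma H$, where $F,\Gamma\ge1$. Then $\mathrm{Reg}(P)=O(F\,\Gamma KQ^2L^3N)$.*

(Proof) Put $\theta=1/\Gamma$. We first show that for each cell, summing over its trials,
$$\sum_t\langle Z_t,\ell_{x_t}-\ln p_t\rangle\le\theta V+O(KQ^2L^3N/\theta).\tag{5}$$
We split $\ell_b-\ln p_t$ into $\ell_b-\psi_b$ and $\psi_b-\ln p_t$.

For the first part, use the matrix test $(a,K,\rho)$. By (i), $\sigma_t\le2K(h_t+\rho)$ on the cell. Put $u_b=0$ for $b\notin\mathcal B$, and let $\gamma=\theta/(22KQL)$. Let $M^*$ be $I/(200T)$ plus one half of the Gram matrix of the vectors $\gamma u_b$ and $v_y$. Then $M^*\in\mathcal M$ and $\ln\det M^*\ge-NL$. For the final matrix $C$,
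$$\langle C,M^*\rangle\ge\frac\gamma{QL}\sum_t\langle Z_t,\ell_b-\psi_b\rangle-11K\gamma^2V-1 .$$
Here $b$ is the segment of $t$, and the last term covers $I/(200T)$ because all $\sigma_t\le1$. Hadamard's inequality gives $\Phi(0)\le0$, so $\Phi(C)\le O(L)$ by Lemma 4.2. Since $\Phi(C)\ge\langle C,M^*\rangle+\ln\det M^*$, we obtain
$$\sum_t\langle Z_t,\ell_b-\psi_b\rangle\le\tfrac12\theta V+O(KQ^2L^3N/\theta).$$

For the second part, let $f_t=\psi_b-\ln p_t$. By (ii), (3) and (1),
$$\|f_t\|_{p_t}^2\le2Q^2L^2\sigma_t+2L^2h_t\le6KQ^2L^2(h_t+\rho).$$
Let $\lambda_0=\theta/(12KQ^2L^2)$. If $\lambda_0<1/T$, then (5) is trivial, since its left side is at most $2LT$. Otherwise choose $\lambda\in(\lambda_0/2,\lambda_0]$. As $\|\psi_b\|_\infty\le2QL$, the scalar test for $b$, $\psi_b$ and $\lambda$ is active. Applying Lemma 4.2 to these at most $N$ tests gives
$$\sum_t\langle Z_t,f_t\rangle\le\lambda\sum_t\|f_t\|_{p_t}^2+O(NL/\lambda)\le\tfrac12\theta V+O(KQ^2L^3N/\theta).$$
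This proves (5).

Now for every trial,
$$\ln\frac{P_{x_t}(y_t)}{p_t(y_t)}=\langle Z_t,\ell_{x_t}-\ln p_t\rangle-\mathrm{KL}(p_t\|P_{x_t}),$$
and the divergences sum to at least $H-1$. The trials in no segment contribute at most $2nL$ to the inner products. Passing from $p_t$ to $\hat p_t$ adds $\ln U\le O(L)$. Summing (5) over the cells,
$$\mathrm{Reg}(P)\le\theta\Gamma H-H+O(nL)+O(FKQ^2L^3N/\theta).$$
The terms in $H$ cancel. □

We can now prove the theorem. Mixing each $P_x$ with the uniform distribution at weight $1/T$ preserves the types and increases the total loss of $P$ by at most 2. So we may assume that $P$ is smooth.

Let $\rho(b)$ be the smallest power of two that is at least $h_b$. Put two segments in the same cell if their rows have the same type and their values $\rho(b)$ agree. There are at most $kL$ cells. By (4), their total weight is at most $H+\sum_b2D_bh_b\le5H$.

In each cell, let $\rho$ be the common value of $\rho(b)$, let the anchor $a$ be the earliest member, and let $\psi_b=\phi_a$ for all members. Take $K=4$ and $Q=2$. Condition (i) follows from (2) with $q=q'=P_{x_t}$ and $\kappa=1$. Since $\ell_b=\ell_a$ throughout the cell, (4) gives condition (ii) with the scalars $u_b=1$ and $v_y=(\ell_a(y)-\phi_a(y))/(2L)$.

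Lemma 4.3 now gives $\mathrm{Reg}(P)=O(kL^4N)$, and $N\le(n+m)L$. □

The following standard argument shows that the bound is nearly optimal when $n=O(m)$.

**Proposition 4.1** *Let $k\le n$ and $T\ge km$. For every deterministic learner, whatever its running time, there are a sequence and a model $P$ with $k$ types such that $\mathrm{Reg}(P)\ge k\lfloor m/2\rfloor\ln2$.*

(Proof) Present each of $k$ rows $\lfloor m/2\rfloor$ times, always choosing a column with $\hat p_t(y_t)\le1/m$. Let $P_x$ be the empirical distribution for each of these rows, and give the other rows one of the same $k$ distributions. So far $P_{x_t}(y_t)\ge2/m$ at every trial. In the remaining trials choose a column in the support of $P_{x_t}$ with $\hat p_t(y_t)\le P_{x_t}(y_t)$. □

### 4.2 Models of Low Rank

We next allow every row to have its own distribution.

**Theorem 4.2** *Let $P$ be a smooth model for which the matrix $(\ln P_x(y))$ has rank at most $r$. Suppose that the rows can be divided into $G$ groups such that $P_x\le\kappa P_{x'}$ pointwise whenever $x$ and $x'$ are in the same group. Then on every sequence of $T$ trials, Algorithm ADP satisfies*
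$$\mathrm{Reg}(P)=O\big(G^2\kappa^2r^4(n+m)L^8\big).$$

(Proof) The regret never exceeds $LT$, so we may assume $\kappa\le T$. Choose $K\in[4\kappa,8\kappa)$. Let $\mathcal V$ be the span of the vectors $\ell_x$. Put $\delta_b=\phi_b-\ell_b$, so that $\|\delta_b\|_\infty\le L$.

For a group $g$ and a value $\rho$, let $a$ be the earliest segment of $g$ with $h_a\le\rho$, if there is one. Choose $W\in[H/\rho,2H/\rho)$. We call REF$(a,K,\rho,W)$ the *run* $(g,\rho)$. By (2), every segment $b$ of $g$ with $h_b\le\rho$ is admissible in this run. Segments of other groups may be admissible too. We need two lemmas about a run.

**Lemma 4.4** *With sums taken over all segments marked in the run,*
$$\Omega:=\sum\omega_b\le rL,\qquad\qquad\sum\omega_b\|\delta_b\|_\mu^2\le\varepsilon^2rL .$$
*The admissible segments that are not served have total nominal length at most $2rLH/\rho$.*

(Proof) For any admissible $b$, (3) and (4) give
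$$\|\delta_b\|_\mu^2\le K\|\delta_b\|_{\pi_b}^2+2KL^2\rho\le2KL^2(h_b+\rho).\tag{6}$$
Also $\sum\omega_bh_b\le2H/W\le2\rho$. Hence
$$\sum\omega_b\|\delta_b\|_\mu^2\le\varepsilon^2(2+\Omega)/4.\tag{7}$$

Each marking multiplies $\det A$ by at least $1+\omega_b\ge2^{\omega_b}$. So at the end $\det(A/\varepsilon^2)\ge2^\Omega$.

By Fischer's inequality, this determinant is at most the product of the determinants of the diagonal blocks on $\mathcal V$ and $\mathcal V^\perp$. The eigenvalues of the first block are at most $1+\Omega L^2/\varepsilon^2\le1+T^2$. The projection of $\phi_b$ on $\mathcal V^\perp$ has norm at most $\|\delta_b\|_\mu$, so by (7) the second block has determinant at most $e^{(2+\Omega)/4}$. Thus
$$\Omega\ln2\le r\ln(1+T^2)+(2+\Omega)/4 .$$
This implies $\Omega\le rL$, and (7) then gives the second bound.

A segment marked with $\omega_b=1$ is served, because the update changes $z=\langle\phi_b,A^{-1}\phi_b\rangle_\mu$ to $z/(1+z)$. An admissible segment that is not served is therefore marked with $\omega_b=D_b/W$. The nominal lengths of such segments sum to at most $W\Omega\le2rLH/\rho$. □

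**Lemma 4.5** *Let $\mathcal B$ be any set of segments of $g$ that have $h_b\le\rho$ and are served by the run $(g,\rho)$. With the anchor and references of that run, $\mathcal B$ is a cell for $Q^2=160Kr^3L$.*

(Proof) Condition (i) follows from (2). For (ii), take $b\in\mathcal B$, and let $A$ be the operator at the moment $b$ is served. For a segment $c$ marked by then, put $\alpha_{bc}=\sqrt{\omega_c}\,\langle\phi_c,A^{-1}\phi_b\rangle_\mu$. For a segment marked later, put $\alpha_{bc}=0$. From the definition of $A$,
$$\psi_b=\sum_c\alpha_{bc}\sqrt{\omega_c}\,\phi_c,\qquad\sum_c\alpha_{bc}^2+\frac{\|\phi_b-\psi_b\|_\mu^2}{\varepsilon^2}=\langle\phi_b,A^{-1}\phi_b\rangle_\mu\le1 .$$
Therefore
$$\ell_b-\psi_b=d_b-\sum_c\alpha_{bc}\sqrt{\omega_c}\,\delta_c,\qquad\text{where}\quad d_b=\ell_b-\sum_c\alpha_{bc}\sqrt{\omega_c}\,\ell_c\in\mathcal V .$$
By Cauchy–Schwarz and Lemma 4.4, $\|d_b\|_\infty\le L(1+\sqrt\Omega)\le2L\sqrt{rL}$. We can also write
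$$d_b=-\delta_b+(\phi_b-\psi_b)+\sum_c\alpha_{bc}\sqrt{\omega_c}\,\delta_c .$$
By (6) and Lemma 4.4, this gives $\|d_b\|_\mu\le3\varepsilon\sqrt{rL}$.

Among the vectors $d_b$ with $b\in\mathcal B$, choose a basis $d^1,\dots,d^s$ of their span that has maximum volume. Then $s\le r$, and by Cramer's rule $d_b=\sum_iw_{bi}d^i$ with $|w_{bi}|\le1$. So $\ell_b(y)-\psi_b(y)$ is the inner product of
$$\tilde u_b=\big((w_{bi})_i,(\alpha_{bc})_c\big)\quad\text{and}\quad\tilde v_y=\big((d^i(y))_i,(-\sqrt{\omega_c}\,\delta_c(y))_c\big).$$
These vectors satisfy
$$|\tilde u_b|^2\le2r,\qquad|\tilde v_y|^2\le5r^2L^3,\qquad\sum_y\mu(y)|\tilde v_y|^2\le10\varepsilon^2r^2L=80Kr^2L^3\rho .$$
Dividing them by $\sqrt{2r}$ and $\sqrt{80Kr^2L^3}$ respectively gives (ii). □

For a segment $b$ of group $g$, let $\rho(b)$ be the smallest value $\rho\ge h_b$ such that the run $(g,\rho)$ serves $b$. It exists, because for $\rho=4$ we have $\varepsilon^2\ge L^2\ge\|\phi_b\|_\mu^2$. Partition the segments according to $(g,\rho(b))$. By Lemma 4.5 this gives at most $GL$ cells.

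Either $\rho(b)<2h_b$, or $b$ is admissible but not served in the run $(g,\rho(b)/2)$. By (4) and Lemma 4.4,
$$\sum_bD_b\,\rho(b)\le4H+GL\cdot4rLH .$$
The total weight is therefore at most $9GrL^2H$. Lemma 4.3 gives $\mathrm{Reg}(P)=O(G^2K^2r^4L^7N)$, which proves the theorem. □

## 5 Applications to Lexical Models

### 5.1 Types in Two Dimensions

The probabilistic analogue of the $(k,l)$-relations of [ALN95] is a distribution on $X\times Y$ of the form
$$P(x,y)=f(x)\,g(y)\,A(c(x),d(y)),$$
where $f,g,A$ are nonnegative and $c$ and $d$ take at most $k$ and $l$ values (cf. [LA98]). Its association ratio depends only on the two types. We call it a $(k,l)$-*distribution*.

**Corollary 5.1** *There is a deterministic polynomial-time algorithm that announces a distribution on $X\times Y$ before each pair, and whose logarithmic regret against every $(k,l)$-distribution is $O(\min(k,l)(n+m)L^5)$, on every sequence and for all $k$ and $l$.*

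(Proof) Predict $x_t$ by Laplace's add-one rule, whose regret is at most $n\ln(T+1)$, and predict $y_t$ given $x_t$ by ADP. The conditional model has $k$ types, so the total regret is $O(k(n+m)L^5)$. Exchanging $X$ and $Y$ gives a second predictor with $l$ in place of $k$. The Bayesian mixture of the two loses at most $\ln2$ to the better one. □

### 5.2 Soft Clusters and Word Embeddings

In soft clustering [PTL93, Hof99], each row is a mixture of a few common distributions. In an embedding model, the association between two words is governed by an inner product.

**Corollary 5.2** *On every sequence of $T$ trials, Algorithm ADP satisfies the following.*

*(a) If $P_x=\sum_{c=1}^kw_x(c)\,q_c$ for distributions $w_x$ and $q_c$, where $k\le n$, then*
$$\mathrm{Reg}(P)=O\big((n+m)L^{10k+8}\big).$$

*(b) If $P_x(y)\propto\nu(y)e^{\langle u_x,v_y\rangle}$ for a distribution $\nu$ and vectors in $\mathbb R^k$ with $|\langle u_x,v_y\rangle|\le B\le\ln(nmT)$, then*
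$$\mathrm{Reg}(P)=O\big(\min\{e^{8B},(2B+1)^{2k}\}\,k^4(n+m)L^8\big).$$

(Proof) (a) Mix every $w_x$ and $q_c$ with the uniform distribution at weight $1/T$. This increases the total loss by at most 4, and afterwards $w_x(c)\ge1/(kT)$ and $P_x(y)\ge1/(mT)$. Group the rows according to the powers $a_c$ of $3/2$ for which $w_x(c)\in[a_c,\frac32a_c)$. There are at most $L^k$ groups.

Within a group, put $q=\sum_ca_cq_c$ and $g_c=a_cq_c/q$, so that $\sum_cg_c=1$. Then
$$\ln P_x=\ln q+\ln\Big(1+\sum_c\theta_x(c)g_c\Big),\qquad0\le\theta_x(c)\le\tfrac12 .$$
Truncate the Taylor series of the last logarithm at degree $\lceil\log_2T\rceil$, with error at most $1/(2T)$. Exponentiating and normalizing gives a smooth model $P'$ with $|\ln P'-\ln P|\le1/T$.

Within a group, the vectors $\ln P'_x$ lie in the span of $\ln q$ and the monomials in $g_1,\dots,g_k$ of at most that degree. This span has dimension at most $L^k$. Apply Theorem 4.2 to $P'$ with $G=L^k$, $r=L^{2k}$ and $\kappa=5$.

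(b) Add $e^{-2B}/(mT)$ to every $\nu(y)$. Each normalizing constant grows by a factor of at most $1+1/T$, so the total loss increases by at most 1. All probabilities are now at least $(nmT)^{-5}$, and the log-probabilities have rank at most $k+2$.

One choice in Theorem 4.2 is $G=1$ and $\kappa=e^{4B}$. For the other, note that the vectors $(\langle u_x,v_y\rangle)_y$ lie in the $\ell_\infty$ ball of radius $B$ of a space of dimension at most $k$. This ball is covered by $(2B+1)^k$ balls of radius 1, which give groups with $\kappa=e^4$. □

### 5.3 Randomly Generated Data

The worst case bounds also have statistical consequences. Suppose the pairs are drawn independently from an arbitrary distribution. For each row, average the $T$ announcements that ADP would have made had that row been presented. By Jensen's inequality and Theorem 4.1, the expected loss of this model on a fresh pair exceeds that of the best model with $k$ types by at most $O(k(n+m)L^5/T)$. The source itself need not have any types.

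Suppose instead that the rows are arbitrary and each $y_t$ is drawn from $P_{x_t}$, for a model $P$ with $k$ types. Let $R$ be the binary relation of pairs with $P_x(y)>0$. A word sampled from $\hat p_t$ is unrelated to $x_t$ with probability at most $\mathrm{KL}(P_{x_t}\|\hat p_t)$, and the expected sum of these divergences is the expected regret. So a learner that proposes such a word at each trial makes $O(k(n+m)L^5)$ proposals outside $R$ in expectation, without ever seeing a negative example.

## 6 Concluding Remarks

We have shown that the hardness of maximum likelihood clustering does not prevent efficient prediction. For class-based bigram models, a polynomial-time learner comes within logarithmic factors of the optimal worst case regret without computing a clustering.

The result is theoretical. The running time is a large polynomial, and we report no experiments. We do not claim optimality when $n$ is much larger than $m$, or for $(k,l)$-distributions, where a learner with unlimited time can achieve regret $O((kl+n+m)L)$. The bound for soft clustering is useful only for small $k$. We leave open whether a polynomial-time learner can compete with soft clusterings with regret $(n+m)\,\mathrm{poly}(k,L)$.

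## References

[ACLR15] P. Awasthi, M. Charikar, K. A. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *Proc. COLT*, 2015.

[ALN95] N. Abe, H. Li, and A. Nakamura. On-line learning of binary lexical relations using two-dimensional weighted majority algorithms. arXiv:cmp-lg/9507010, 1995.

[BDM+92] P. F. Brown, P. V. deSouza, R. L. Mercer, V. J. Della Pietra, and J. C. Lai. Class-based n-gram models of natural language. *Computational Linguistics*, 18(4), 1992.

[Chr14] P. Christiano. Online local learning via semidefinite programming. In *Proc. STOC*, 2014.

[CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[CLM19] F. Cicalese, E. Laber, and L. Murtinho. New results on information theoretic clustering. In *Proc. ICML*, 2019.

[CMP16] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *Proc. APPROX/RANDOM*, 2016.

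[FOO16] M. Falahatgar, M. I. Ohannessian, and A. Orlitsky. Near-optimal smoothing of structured conditional probability matrices. In *Proc. NIPS*, 2016.

[FP26] G. Farina and J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.

[GHK+23] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. In *Proc. ITCS*, 2023.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GRS93] S. A. Goldman, R. L. Rivest, and R. E. Schapire. Learning binary relations and total orders. *SIAM J. Comput.*, 22(5), 1993.

[GW93] S. A. Goldman and M. K. Warmuth. Learning binary relations using weighted majority voting. In *Proc. COLT*, 1993.

[HKKV18] Q. Huang, S. M. Kakade, W. Kong, and G. Valiant. Recovering structured probability matrices. In *Proc. ITCS*, 2018.

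[HKS12] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *Proc. COLT*, 2012.

[Hof99] T. Hofmann. Probabilistic latent semantic analysis. In *Proc. UAI*, 1999.

[HPT20] M. Herbster, S. Pasteris, and L. Tse. Online matrix completion with side information. In *Proc. NeurIPS*, 2020.

[JO20] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. In *Proc. NeurIPS*, 2020.

[KAW12] W. M. Koolen, D. Adamskiy, and M. K. Warmuth. Putting Bayes to sleep. In *Proc. NIPS*, 2012.

[LA98] H. Li and N. Abe. Word clustering and disambiguation based on co-occurrence data. In *Proc. COLING-ACL*, 1998.

[Oko26] P. Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.

[PTL93] F. Pereira, N. Tishby, and L. Lee. Distributional clustering of English words. In *Proc. ACL*, 1993.

[VTS05] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *Proc. AISTATS*, 2005.
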